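# Convergence and Cycling of the Iterates of a Primal-Dual Potential-Reduction Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the algorithm of Kojima, Mizuno, and Yoshise for linear programs with $n$ variables and strictly feasible primal and dual. Each step minimizes the Tanabe-Todd-Ye potential function, with parameter $\rho>n$, along the search direction. The continuous trajectories of this method always converge to the analytic center of the optimal face. We prove that the iterates do so as well if $\rho\le n+\sqrt n$ and the line search stops at the full Newton step.

Neither condition can be dropped. There is an absolute constant $C$ such that, for $n\ge C^2$ and $\rho\ge n+C\sqrt n$, some problem and starting point give exactly three accumulation points. If the line search is unrestricted, $n\ge64$ and $\rho\ge n+1$, the iterates fail to converge on an explicit problem for a set of starting points of positive measure. This set has full measure when $\rho\le 3n/2$.

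We also show that the method follows the central path without being required to. If $\rho\ge2n$, or if steps are at most twice the Newton step, its iterates stay in a wide neighborhood of the path. From a central starting point, the neighborhood parameter is an inverse polynomial in $n$ and $\rho$, whatever the data.

**Key words:** linear programming, potential-reduction methods, line search, central path, analytic center, convergence of iterates.

**AMS subject classification:** 90C05, 90C51

## 1 Introduction

Primal-dual interior-point methods control their steps in one of two ways. A path-following method confines its iterates to a prescribed neighborhood of the central path. A potential-reduction method has no such restriction and chooses its steps by a line search on a merit function. The standard example of the second kind is the algorithm of Kojima, Mizuno, and Yoshise (KMY) [10], which uses the Tanabe-Todd-Ye (TTY) potential function [12, 14].

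Tütüncü [16] pointed out that the two kinds of method nevertheless behave alike in practice. In particular, potential-reduction iterates tend to approach the analytic center of the optimal face. To explain this, he analyzed the vector field of KMY directions and proved that each of its trajectories converges to the analytic center, for every value $\rho>n$ of the potential function parameter. A line search takes long steps, however, so his theorem leaves two questions open for the algorithm itself. Do its iterates stay near the central path? Do they converge to the analytic center?

Earlier work gives partial information. Güler and Ye [8] showed that all limit points are strictly complementary for path-following methods and for some potential-reduction methods. Their argument rests on a lower bound for the ratios $x_js_j/x^Ts$. Tapia, Zhang, and Ye [13] proved convergence of primal-dual iterates under assumptions that include centering parameters tending to zero, whereas the KMY algorithm keeps this parameter fixed. Gonzaga and Tapia [7] and Bonnans and Gonzaga [4] proved convergence for methods that enforce a neighborhood. Nesterov [11] related the central path to the region where a homogeneous potential function decreases fastest.

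For affine scaling, it is known that long steps change the limiting behavior. The dual estimates converge for step fractions up to $2/3$ [15], and this bound is sharp [9]; see also [5]. We know of no convergence theorem or counterexample for the iterates of the KMY algorithm with line search when the optimal solution is not unique.

This article answers both questions. Let the line search be restricted to steps $\alpha\le\bar\alpha$, where $\alpha=1$ is the Newton step and $1\le\bar\alpha\le\infty$. If $\rho\ge2n$ or $\bar\alpha\le2$, the iterates stay in a wide neighborhood of the central path (Theorem 3.1). From a central starting point, for example, they satisfy
$$x_js_j\ \ge\ \frac{1}{864\,n^2\rho^2}\cdot\frac{x^Ts}{n}\qquad\text{for all }j.$$
If $\bar\alpha=1$ and $\rho\le n+\sqrt n$, the iterates converge to the analytic center from every strictly feasible point (Theorem 4.1). This range includes the classical choice $\rho=n+\sqrt n$.

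For larger $\rho$ the trajectories can be misleading. If $n\ge C^2$ and $\rho\ge n+C\sqrt n$, where $C$ is an absolute constant, the iterates can approach a cycle of period three for every $\bar\alpha\ge 1$ (Theorem 5.1). Thus, for $\bar\alpha=1$, the threshold for guaranteed convergence is $\rho=n+\Theta(\sqrt n)$. If $\bar\alpha=\infty$, $n\ge64$ and $\rho\ge n+1$, there is an explicit problem on which convergence fails for a set of starting points of positive measure. For $\rho\le3n/2$ it fails for almost every starting point (Theorem 6.1).

Section 2 describes the algorithm and derives the line search inequality used in the positive results. Sections 3 to 6 prove the four theorems in turn. We write $e$ for a vector of ones, $x\circ s$ for the componentwise product, and $X$ for the diagonal matrix formed from $x$. The range of a matrix is denoted by $\mathcal R(\cdot)$, and $\|\cdot\|$ is the Euclidean norm. A superscript $+$ marks the value of a quantity after one step.

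## 2 Primal-Dual Potential-Reduction Steps

Consider the problem $\min\{c^Tx: Ax=b,\ x\ge0\}$, where $A\in\Re^{m\times n}$ has rank $m$ and $0<m<n$. We assume throughout that the set of strictly feasible primal-dual pairs
$$\mathcal F^0:=\{z=(x,s):\ Ax=b,\ s\in c+\mathcal R(A^T),\ (x,s)>0\}$$
is nonempty. The primal-dual optimal face $\Omega$ is then nonempty and bounded. Let $\mathcal B,\mathcal N$ be the optimal partition, so that $x_{\mathcal N}=0$ and $s_{\mathcal B}=0$ on $\Omega$. The analytic center $(x^*,s^*)$ is the unique maximizer of $\prod_{\mathcal B}x_j\prod_{\mathcal N}s_j$ over $\Omega$. It satisfies $x^*_{\mathcal B}>0$ and $s^*_{\mathcal N}>0$; see [17].

For $\rho>n$, the TTY potential function is
$$\Phi_\rho(x,s):=\rho\ln(x^Ts)-\sum_j\ln(x_js_j).$$
We use the constants
$$\kappa:=\rho-n,\qquad\gamma:=n/\rho,\qquad\beta:=1-\gamma,\qquad\vartheta:=\kappa^2/n.$$
They satisfy $n\beta=\kappa\gamma$, $\ \kappa\beta=\gamma\vartheta$, and $n+\vartheta\le n/\gamma^2$.

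For $z\in\mathcal F^0$ put $\mu:=x^Ts/n$ and $u:=x\circ s/\mu$, so that $e^Tu=n$. Two measures of centrality are
$$\psi:=-\sum_j\ln u_j,\qquad q:=\sum_j\Big(\frac1{u_j}-1\Big)=\sum_j\frac{(1-u_j)^2}{u_j}.$$
We have $0\le\psi\le q$. The wide neighborhoods of the central path are the sets $\mathcal W(\theta):=\{z\in\mathcal F^0:u\ge\theta e\}$ with $0<\theta\le1$.

The KMY direction $\Delta z=(\Delta x,\Delta s)$ at $z$ is the unique solution of
$$A\Delta x=0,\qquad\Delta s\in\mathcal R(A^T),\qquad s\circ\Delta x+x\circ\Delta s=\gamma\mu e-x\circ s.\tag{1}$$
We call $d^x:=X^{-1}\Delta x$, $d^s:=S^{-1}\Delta s$ its *relative form*. Since $d^x_j+d^s_j=\gamma/u_j-1$ and $\sum_ju_jd^x_jd^s_j=0$, we have
$$\sum_ju_j\big((d^x_j)^2+(d^s_j)^2\big)=\sum_ju_j(d^x_j+d^s_j)^2=\gamma^2(q+\vartheta).\tag{2}$$

A step $\alpha>0$ is *feasible* if $z^+:=z+\alpha\Delta z\in\mathcal F^0$. In that case $\mu^+=\tau\mu$, where $\tau:=1-\alpha\beta$. In particular $\alpha<1/\beta$, so every feasible step is smaller than $2$ when $\rho\ge2n$. The last equation of (1) is equivalent to
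$$x\circ s^++s\circ x^+=\mu\big((2-\alpha)u+\alpha\gamma e\big).\tag{3}$$
Let $\phi(\alpha):=\Phi_\rho(z+\alpha\Delta z)$. Then
$$\phi'(0)=-\kappa-\sum_j(\gamma/u_j-1)=-\gamma(q+\vartheta)<0.$$

**Algorithm KMY$(\rho,\bar\alpha)$.** Fix $\rho>n$, $\bar\alpha\in[1,\infty]$, and $z^0\in\mathcal F^0$. Given $z^k$, let $\alpha_k$ be any minimizer of $\phi$ over the feasible steps $\alpha\le\bar\alpha$, and set $z^{k+1}=z^k+\alpha_k\Delta z^k$.

If the infimum is not attained, the search ray ends at a point of $\Omega$, because $\phi$ tends to $+\infty$ at any other boundary point. The algorithm then stops at that point. This cannot happen when $\bar\alpha=1$. Every minimizer satisfies $\phi'(\alpha_k)\le0$, with equality if $\alpha_k<\bar\alpha$.

**Lemma 2.1** *For every feasible step,*
$$\alpha\phi'(\alpha)=\sum_j\Big(\frac{x_j}{x_j^+}+\frac{s_j}{s_j^+}-2\Big)-\frac{\kappa\alpha}{\tau}.\tag{4}$$
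*If $\phi'(\alpha)\le0$, then*
$$\sum_j\frac{(2-\alpha)u_j+\alpha\gamma}{u_j^+}\ \le\ (2-\alpha)n+\alpha\gamma(n+\vartheta).\tag{5}$$

**Proof:** Up to a constant, $\phi(\alpha)=\rho\ln\tau-\sum_j\ln(x_j^+s_j^+)$. Differentiating and using $\alpha\Delta z=z^+-z$ gives (4). By (3), the left side of (5) equals $\tau\sum_j(x_j/x_j^++s_j/s_j^+)$. By (4), this is at most $2n\tau+\kappa\alpha$, which equals the right side of (5). □

**Lemma 2.2** *There is $\alpha_\theta\in(0,1]$, depending only on $n,\rho,\theta$, such that every step taken by the algorithm from a point of $\mathcal W(\theta)$ is at least $\alpha_\theta$.*

**Proof:** On $\mathcal W(\theta)$ we have $q\le n/\theta$, so (2) bounds $d^x$ and $d^s$ in terms of $n,\rho,\theta$. Hence there is a fixed interval of small steps that are all feasible and on which $\phi''$ is uniformly bounded. Since $\phi'(0)\le-\gamma\vartheta$, the derivative is negative on a fixed interval $[0,\alpha_\theta]$. □

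## 3 Proximity to the Central Path

Call a feasible step *admissible* if $\alpha\le2$ and $\phi'(\alpha)\le0$. All steps of KMY$(\rho,\bar\alpha)$ are admissible when $\rho\ge2n$ or $\bar\alpha\le2$. For such steps the coefficients in (5) are nonnegative, which lets us control the centrality of the new point.

**Lemma 3.1** *An admissible step satisfies*
$$(2-\alpha)(\psi^+-\psi)+\alpha\gamma(q^+-\vartheta)\le0.\tag{6}$$
*Consequently $\psi^+\le\max\{\psi,\vartheta\}$.*

**Proof:** Substitute $u_j/u_j^+\ge1+\ln(u_j/u_j^+)$ in (5) to obtain (6). If $\psi^+$ exceeded both $\psi$ and $\vartheta$, the left side of (6) would be positive, because $q^+\ge\psi^+$. □

For $\rho=2n$, this bound on $\psi$ still permits exponentially small components of $u$. To exclude them, we measure the small components at all scales at once. Define
$$G(t):=\sum_j\ln\Big(1+\frac t{u_j}\Big),\qquad t\ge0.$$
This function is concave with $G(0)=0$. Moreover, $tG'(t)$ is increasing and at most $n$.

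**Lemma 3.2** *Let $0<t_0\le\gamma^2/16$ and $\Gamma(t):=4n(t/t_0)^{1/4}$. If $G\le\Gamma$ on $[0,\infty)$ and the step is admissible, then $G^+\le\Gamma$ on $[0,\infty)$.*

**Proof:** It suffices to treat $0<t\le t_0$. Indeed, for $t>t_0$ we then have
$$G^+(t)\le G^+(t_0)+n\ln(t/t_0)\le4n\big(1+\tfrac14\ln(t/t_0)\big)\le\Gamma(t).$$
Put $h:=\alpha\gamma/(2-\alpha)\in(0,\infty]$. If $h\ge t_0$, then (5) gives
$$\sum_j\frac1{u_j^+}\le \frac nh+\frac n{\gamma^2}\le\frac{2n}{t_0}.$$
In this case $G^+(t)\le2nt/t_0\le\Gamma(t)$.

Suppose now that $h<t_0$, and let
$$w_j:=\frac{u_j+h}{u_j^+}+\frac{h^2}{\gamma^2}.$$
The arithmetic-geometric mean inequality applied to (3) gives $(2-\alpha)^2(u_j+h)^2\ge4\tau u_ju_j^+$. Also, $4\tau\ge4(1-\alpha)=(2-\alpha)^2(1-h^2/\gamma^2)$. These two facts prove the first inequality below, and (5) proves the second:
$$w_j\ge\frac{u_j}{u_j+h},\qquad\sum_j(w_j-1)\le\frac{nh+nh^2}{\gamma^2}\le\frac{nh}{8t_0}.\tag{7}$$

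Set $r:=t+h\le2t_0$ and $\lambda:=t/r$, so that $h=(1-\lambda)r$. We have $1/u_j^+\le w_j/(u_j+h)$. Bounding the concave function $w\mapsto\ln(1+tw/(u_j+h))$ by its tangent at $w=1$ gives
$$G^+(t)\le G(r)-G(h)+\sum_j\frac{t(w_j-1)}{u_j+r}.$$
Since $t/(u_j+r)=\lambda-\lambda u_j/(u_j+r)$, it follows from (7) that the last sum is at most
$$\frac{\lambda nh}{8t_0}+\lambda\sum_j\frac{u_j}{u_j+r}\cdot\frac{h}{u_j+h}\ \le\ \lambda(1-\lambda)\Big(\frac{nr}{8t_0}+rG'(r)\Big).$$

We bound the remaining terms separately. Concavity gives $G(r)-G(h)\le\lambda G(r)\le\lambda\Gamma(r)$. The inequality $r\le2t_0$ gives $nr/(8t_0)\le\Gamma(r)/16$. Monotonicity of $tG'(t)$ gives
$$4rG'(r)\le G(r\exp4)\le\Gamma(r\exp 4)=\exp(1)\,\Gamma(r).$$
As $\exp(1)/4+1/16<3/4$, we conclude that
$$G^+(t)\le\lambda\Gamma(r)\big(1+\tfrac34(1-\lambda)\big)=\Gamma(t)\,\lambda^{3/4}\big(1+\tfrac34(1-\lambda)\big)\le\Gamma(t).$$
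The last inequality uses $\lambda\le\exp(\lambda-1)$. □

We can now prove the main result of this section.

**Theorem 3.1** *Let $z^0,z^1,\dots$ be generated by admissible steps, as is the case for KMY$(\rho,\bar\alpha)$ when $\rho\ge2n$ or $\bar\alpha\le2$. Then $\psi_k\le\max\{\psi_0,(\rho-n)^2/n\}$ for all $k$. Moreover, all segments $[z^k,z^{k+1}]$ lie in $\mathcal W(\theta)$, where*
$$\theta=\frac{1}{54n^4}\min\Big\{\min_ju_j^0,\ \frac{n^2}{16\rho^2}\Big\}.$$

**Proof:** The first claim follows from Lemma 3.1. Let $t_0:=54n^4\theta$. At $z^0$ we have $G(t)\le n\ln(1+t/t_0)\le\Gamma(t)$. By Lemma 3.2, $G\le\Gamma$ at every iterate. Taking $t=t_0/n^4$ gives $1+t/u_j^k\le\exp4<55$, so $u_j^k\ge\theta$.

By (3), consecutive iterates satisfy $x\circ s^++s\circ x^+\ge\theta(\mu+\mu^+)e$. At the point $(1-\lambda)z+\lambda z^+$ with $0\le\lambda\le1$, each complementary product is therefore at least
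$$\theta\big[(1-\lambda)^2\mu+\lambda(1-\lambda)(\mu+\mu^+)+\lambda^2\mu^+\big]=\theta\big[(1-\lambda)\mu+\lambda\mu^+\big].$$
This proves the claim about the segments. □

Theorem 3.1 brings these versions of the algorithm within the scope of the iteration lower bounds of [2, 3], which concern polygonal curves in wide neighborhoods. It also supplies the hypothesis needed for the argument of Güler and Ye [8].

**Corollary 3.1** *Suppose that $\rho\ge2n$ or $\bar\alpha\le2$, and that KMY$(\rho,\bar\alpha)$ does not stop. Then $\mu_k\to0$, the iterates are bounded, and*
$$x^k_{\mathcal B}\ge\theta x^*_{\mathcal B}/n,\qquad s^k_{\mathcal N}\ge\theta s^*_{\mathcal N}/n.$$
*In particular, every accumulation point is a strictly complementary solution.*

**Proof:** By Lemma 2.2, $\mu_{k+1}\le(1-\beta\alpha_\theta)\mu_k$. Boundedness follows from $(x^0)^Ts^k+(s^0)^Tx^k=n(\mu_0+\mu_k)$. The identity $(x-x^*)^T(s-s^*)=0$ can be written as
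$$\sum_{j\in\mathcal B}u_j\frac{x_j^*}{x_j}+\sum_{j\in\mathcal N}u_j\frac{s_j^*}{s_j}=n,\tag{8}$$
which gives the lower bounds. □

Some restriction on the step is needed when $n+1<\rho<2n-1$. To see this, take $x=e$, $s_1=n/(2n-\rho)$, and $s_2=\dots=s_n$ with $e^Ts=n$. Let $e$ span the null space of $A$, and let $b=0$ and $c=s$. Then $\Delta x=-\beta e$ and $\Delta s=\gamma(e-s)$. The function $\phi$ decreases to $-\infty$ on $(0,1/\beta)$, while $u_1^+=\tau u_1\to0$. An unrestricted search therefore ends at a solution with $x_1=s_1=0$.

## 4 Convergence to the Analytic Center

Let $(a^x,a^s)$ and $(p^x,p^s)$ be the relative forms of the solutions of (1) with right-hand sides $-x\circ s$ and $\mu e-x\circ s$, respectively. These are the affine-scaling and centering directions. By linearity, and by the calculation that gave (2),
$$(d^x,d^s)=\beta(a^x,a^s)+\gamma(p^x,p^s),\qquad\sum_ju_j\big((p_j^x)^2+(p_j^s)^2\big)=q.\tag{9}$$
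The next lemma is a weak form of a standard estimate [17, Chapter 7]. We include its short proof.

**Lemma 4.1** *Under the hypotheses of Corollary 3.1, $(a^x_{\mathcal B},a^s_{\mathcal N})\to0$ and $(a^s_{\mathcal B},a^x_{\mathcal N})\to-e$ along the iterates.*

**Proof:** Let $(\hat x,\hat s)$ be the point of $\Omega$ nearest to the iterate. Put $\hat a^x=X^{-1}(\hat x-x)$ and $\hat a^s=S^{-1}(\hat s-s)$. By Corollary 3.1, these vectors have the stated limits. Since $a^x+a^s=-e$, orthogonality of the null space of $A$ and $\mathcal R(A^T)$ gives
$$\sum_ju_j\big[(\hat a^x_j-a^x_j)^2+(\hat a^s_j-a^s_j)^2\big]=\sum_ju_j(\hat a_j^x+\hat a_j^s+1)^2\to0.$$
The result follows because $u\ge\theta e$. □

**Theorem 4.1** *If $n<\rho\le n+\sqrt n$, the iterates of KMY$(\rho,1)$ converge to the analytic center $(x^*,s^*)$ from every $z^0\in\mathcal F^0$. Moreover, $u^k\to e$.*

**Proof:** Here $\vartheta\le1$ and $\beta\le1/(1+\sqrt2)<0.42$. By Theorem 3.1 and Lemma 2.2, $\alpha_k\in[\alpha_\theta,1]$. We show in three stages that $q_k\to0$.

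First, some iterate has $q\le3/2$. Otherwise (6) would give $\psi_{k+1}\le\psi_k-\gamma\alpha_\theta/4$ for all $k$, contradicting $\psi\ge0$.

Second, $q_k\le1/4$ for all large $k$. To prove this, put
$$\omega:=\alpha\gamma/\tau\in[\gamma\alpha_\theta,1],\qquad w:=u\circ d^x\circ d^s/\gamma.$$
Expanding $x^+\circ s^+$ gives $u^+=(1-\omega)u+\omega(e+\alpha w)$. The function $\chi(t):=t^2/(1+t)$ is convex on $(-1,\infty)$, and $q=\sum_j\chi(u_j-1)$. Hence, whenever $w>-e$,
$$q^+\le(1-\omega)q+\omega\sum_j\chi(w_j).\tag{10}$$

The entries of $w$ sum to zero. By (2) and $4d_j^xd_j^s\le(d_j^x+d_j^s)^2$, the positive entries sum to at most $\nu:=(q+1)/4$. Now $\chi$ is superadditive on each side of zero, so for $\nu<1$ we obtain
$$\sum_j\chi(w_j)\le\chi(\nu)+\chi(-\nu)=\frac{2\nu^2}{1-\nu^2}.$$
The right side is an increasing convex function of $q$. It equals $50/231$ at $q=1/4$ and $50/39$ at $q=3/2$. It is therefore at most $0.9q$ on $[1/4,3/2]$ and at most $1/4$ on $[0,1/4]$. By (10), $q_k$ enters $[0,1/4]$ and remains there.

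Third, suppose that $q\le1/4$. Then $u_j\le5/3$ and $|w_j|\le5/16$. By (9) and Lemma 4.1,
$$w=\gamma\,u\circ p^x\circ p^s-\beta\,u\circ(p^x_{\mathcal B},p^s_{\mathcal N})+o(1)\qquad\text{as }k\to\infty.$$
Using (9) again,
$$\|w\|\le\gamma q/2+\beta\sqrt{5q/3}+o(1)\le(\gamma/4+1.3\beta)\sqrt q+o(1)\le0.7\sqrt q+o(1).$$
Thus $\sum_j\chi(w_j)\le\frac{16}{11}\|w\|^2\le\frac34q+o(1)$. Now (10) gives $q_{k+1}\le(1-\gamma\alpha_\theta/4)q_k+o(1)$. Hence $q_k\to0$ and $u^k\to e$.

Finally, let $(\hat x,\hat s)\in\Omega$ be an accumulation point. Passing to the limit in (8) gives
$$\sum_{\mathcal B}x_j^*/\hat x_j+\sum_{\mathcal N}s_j^*/\hat s_j=n.$$
By the arithmetic-geometric mean inequality, $\prod_{\mathcal B}x^*_j\prod_{\mathcal N}s^*_j\le\prod_{\mathcal B}\hat x_j\prod_{\mathcal N}\hat s_j$. So $(\hat x,\hat s)=(x^*,s^*)$, and the bounded sequence $z^k$ converges to this point. □

## 5 A Cycle of Period Three

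We now show that the order $\sqrt n$ in Theorem 4.1 is best possible. We construct the iterates first and the linear program afterwards.

Suppose that all steps equal $\alpha$, and put $p:=\alpha\gamma$. For a coordinate with $x^k_j=v_k$ and $s_j^k=\mu_k\sigma_k$, equation (3) becomes
$$\sigma_kv_{k+1}+\tau v_k\sigma_{k+1}=(1+\tau-p)v_k\sigma_k+p.\tag{11}$$
Periodic solutions of (11) can be assembled into iterates for a linear program if they satisfy suitable orthogonality relations. The next lemma provides such solutions.

**Lemma 5.1** *There is $\varepsilon\in(0,1)$ with the following property. For $|\tau-1|\le\varepsilon$ and $0<p\le\varepsilon$, equation (11) has positive solutions $(v,\sigma)$ and $(v',\sigma')$ of period three. They depend continuously on $(\tau,p)$, the sequence $v$ is not constant, and*
$$S_l:=\sum_{k=1}^3(v_k\sigma_{k+l}+v_k'\sigma'_{k+l})=6\qquad\text{for all }l.\tag{12}$$
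*Furthermore, $90\le\tau pH\le100$, where*
$$H:=\sum_{k=1}^3\Big(\frac{v_k}{v_{k+1}}+\frac{\sigma_k}{\tau\sigma_{k+1}}+\frac{v'_k}{v'_{k+1}}+\frac{\sigma'_k}{\tau\sigma'_{k+1}}-4\Big).$$

**Proof:** We seek solutions whose values at $k=1,2,3$ are
$$v=(\tfrac34p,\,V,\,pW),\qquad\sigma=(pY,\,1,\,Z),$$
$$v'=(pY',\,1,\,Z'),\qquad\sigma'=(\tfrac34p,\,V',\,pW').$$
Impose the six equations (11), dividing those with $k=1$ and $k=3$ by $p$. Impose also $S_1=S_{-1}=6$. This gives eight polynomial equations in eight unknowns, with parameters $\tau$ and $p$. At $(\tau,p)=(1,0)$ they reduce to
$$VZ=2V,\qquad VZ=6,\qquad YV=\tfrac14,\qquad\tfrac34Z=2WZ+1,$$
and the same four equations for the primed unknowns.

A solution is $(V,Z,Y,W)=(3,2,\frac1{12},\frac18)$. The Jacobian of the four equations at this point is block triangular. Its diagonal blocks are $\left[\begin{smallmatrix}0&3\\2&3\end{smallmatrix}\right]$, $3$, and $-4$, so it is nonsingular. The implicit function theorem gives a smooth positive solution of the eight equations for $(\tau,p)$ near $(1,0)$.

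Adding the six equations (11) yields $S_{-1}+\tau S_1=(1+\tau-p)S_0+6p$. Hence $S_0=6$, which proves (12). As $(\tau,p)\to(1,0)$, we have $v_1\to0$ and $v_2\to3$. Also,
$$\tau pH=V/W+Z/Y+V'/W'+Z'/Y'+o(1)\to96.$$
The lemma therefore holds for small $\varepsilon$. □

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For all $n\ge C^2$ and $\rho\ge n+C\sqrt n$, there are a linear program with $n$ variables and a point $z^0\in\mathcal F^0$ such that, for every $\bar\alpha\in[1,\infty]$, the iterates of KMY$(\rho,\bar\alpha)$ are uniquely determined and have exactly three accumulation points. All three are optimal.*

**Proof:** Let $C:=21/\varepsilon$. The hypotheses give $\kappa>6$ and $\beta\sqrt n\ge C/2$. Hence $\hat\alpha:=10/(\beta\sqrt n)<\varepsilon$.

For $\alpha\in(0,\hat\alpha]$, apply Lemma 5.1 with $\tau=1-\alpha\beta$ and $p=\alpha\gamma$. The continuous function $\tau pH-(\kappa+6)\beta\gamma\alpha^2$ is positive for small $\alpha$. It is negative at $\hat\alpha$, because $\kappa\beta\gamma\hat\alpha^2=n\beta^2\hat\alpha^2=100$. Fix a zero $\alpha$ of this function, so that
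$$H=(\kappa+6)\alpha\beta/\tau.\tag{13}$$

Let $\bar v^k:=(v_k,v_{k+1},v_{k+2},v'_k,v'_{k+1},v'_{k+2})\in\Re^6$, and define $\bar\sigma^k$ in the same way. By (12), $(\bar v^k)^T\bar\sigma^l=6$ for all $k$ and $l$. Each $\bar\sigma^l$ is therefore orthogonal to the span $L$ of the differences $\bar v^k-\bar v^0$. Choose a matrix $\bar A$ of full row rank with null space $L$. With $e\in\Re^{n-6}$, set
$$A=[\bar A\ \ 0],\qquad b=\bar A\bar v^0,\qquad c=(0,e),$$
$$x^k=(\bar v^k,\tau^ke),\qquad s^k=(\tau^k\bar\sigma^k,e).$$
Then $z^k\in\mathcal F^0$ and $\mu_k=\tau^k$. Consecutive points satisfy (3). For the first six coordinates this is (11), and for the others it is the identity $1+\tau=2-\alpha+\alpha\gamma$. Thus $(z^{k+1}-z^k)/\alpha$ is the KMY direction at $z^k$.

It remains to show that the line search selects $\alpha$. Let $d_1,\dots,d_{12}$ be the first six components of $d^x$ and of $d^s$. Up to a constant,
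$$\phi(t)=(\kappa+6)\ln(1-t\beta)-\sum_{i=1}^{12}\ln(1+td_i).$$
By (13), $\alpha\phi'(\alpha)=H-(\kappa+6)\alpha\beta/\tau=0$. At any stationary point $t$ we have $\sum_id_i/(1+td_i)=-(\kappa+6)\beta/(1-t\beta)$. The Cauchy-Schwarz inequality then gives
$$\phi''(t)\ge\frac{(\kappa+6)\beta^2}{(1-t\beta)^2}\Big(\frac{\kappa+6}{12}-1\Big)>0.$$
Every stationary point is thus a strict local minimizer. It follows that $\alpha$ is the only stationary point and the unique global minimizer. Since $\alpha<1$, it is selected for every $\bar\alpha\ge1$.

The accumulation points are the three distinct optimal pairs $((\bar v^k,0),(0,e))$, $k=0,1,2$. □

## 6 Asymptotic Behavior under an Unrestricted Line Search

Theorem 5.1 concerns one specially chosen starting point. When $\bar\alpha=\infty$, convergence fails on large sets of starting points, even for $\rho=n+\sqrt n$. The mechanism resembles the zigzag of steepest descent [1]. The line search makes the complementary products alternate between two patterns, and this alternation amplifies displacements along the optimal face.

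### 6.1 Two Problems with Explicit Iterations

For $r=1,2$, consider
$$(P_r)\qquad\min\Big\{\sum_{j>2r}x_j:\ \ x_{2i-1}+x_{2i}=2\ \ (1\le i\le r),\ \ x_{2r+1}=\dots=x_n,\ \ x\ge0\Big\}.$$
Divide the indices into the blocks $I_i=\{2i-1,2i\}$ for $1\le i\le r$ and $I_0=\{2r+1,\dots,n\}$. Let $n_i=|I_i|$.

On each block, one vector of a feasible pair is constant and the other has mean one. The constant vector is $x$ on $I_0$ and $s$ on the other blocks. Write its value as $\mu(1+\eta_i)$, and write the other vector as $e+\xi_{I_i}$. Then $\sum_in_i\eta_i=0$ and $e^T\xi_{I_i}=0$, and $(\mu,\eta,\xi)$ are smooth coordinates on $\mathcal F^0$. Substitution in (3) shows that a step acts by
$$\eta^+=\frac{1-\alpha}{\tau}\,\eta,\qquad\xi^+_{I_i}=(1-\pi_i)\,\xi_{I_i},\qquad\text{where }\pi_i:=\frac{\alpha\gamma}{1+\eta_i}.\tag{14}$$

If $\eta\neq0$, the constant values at $\alpha=1/\beta$ are $\mu(1-1/\beta)\eta_i$, and one of them is negative. The ray then misses $\Omega$, so the line search has a minimizer.

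By (14), we can write $\eta^k=y_k\delta$ with a fixed vector $\delta\ne0$. The scalars $y_k$ lie in the bounded open interval $J:=\{y:1+y\delta_i>0\text{ for all }i\}$. Define
$$g(y):=-\sum_i\frac{n_i\delta_i}{1+y\delta_i}.$$
This function is strictly increasing with $g(0)=0$, and $yg(y)\to\infty$ at both ends of $J$. From (14) and (4) we obtain
$$y^+-y=\alpha(\beta y^+-y),\qquad\tau\phi'(\alpha)=(\beta y^+-y)g(y^+)-\kappa\beta+\frac{\tau T}\alpha,\tag{15}$$
where
$$T:=\sum_j\frac{\xi_j-\xi_j^+}{1+\xi_j^+}=-\sum_i\pi_i(1-\pi_i)\sum_{j\in I_i}\frac{\xi_j^2}{1+(1-\pi_i)\xi_j}.\tag{16}$$

We first dispose of exceptional starting points. A semialgebraic subset of $\Re^d$ has measure zero exactly when its dimension is less than $d$. Dimension does not increase under projection, or under taking the preimage by a semialgebraic map with finite fibers [6, Chapter 4].

**Lemma 6.1** *For almost every $z^0\in\mathcal F^0$, every run of KMY$(\rho,\infty)$ on $(P_r)$ is infinite and has $\eta^k\ne0$ and $\xi^k_{I_1}\ne0$ for all $k$.*

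**Proof:** The iteration on $(\eta,\xi)$ does not involve $\mu$, so we work in these $n-1$ coordinates. Let $\mathcal S$ be the semialgebraic set of triples $(\eta,\xi,\alpha)$ with $\eta\ne0$, $\alpha$ feasible, and $\phi'(\alpha)=0$. Let $\mathcal S_0$ be the subset on which $\alpha=1$ or some $\pi_i=1$, and let $\mathcal S_1:=\mathcal S\setminus\mathcal S_0$.

For fixed $\eta\ne0$ and $\alpha$, the numbers $\pi_i$ are not all equal to one. By (16), $T$ is then a nonconstant rational function of $\xi$. By (15), $\phi'(\alpha)=0$ holds only on a null set of $\xi$. For each $\eta$, only finitely many $\alpha$ occur in $\mathcal S_0$. Hence the projection $\mathcal Z$ of $\mathcal S_0$ onto $(\eta,\xi)$ is a null set.

Next, the map $(\eta,\xi,\alpha)\mapsto(\eta^+,\xi^+)$ has finite fibers on $\mathcal S_1$. Indeed, for fixed $(\eta^+,\xi^+)$, the equations (14) express $(\eta,\xi)$ as a rational function of $\alpha$ that tends to $(\eta^+,\xi^+)$ as $\alpha\to0$. After this substitution, $\phi'(\alpha)$ is a rational function of $\alpha$ with limit $-\gamma(q^++\vartheta)\neq0$ at zero. It therefore has finitely many zeros.

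Let $E_0:=\mathcal Z\cup\{\eta=0\}\cup\{\xi_{I_1}=0\}$. Let $E_{l+1}$ be the set of points from which a step in $\mathcal S_1$ leads into $E_l$. By induction, every $E_l$ is a semialgebraic null set. A run that starts outside $\bigcup_lE_l$ never enters this union. □

### 6.2 Instability of the Analytic Center

A *limit sequence* for $\delta$ is a sequence $(y_j)_{j\in\mathbb Z}$ in $J$ that has alternating signs and satisfies
$$(\beta y_{j+1}-y_j)\,g(y_{j+1})=\kappa\beta\qquad\text{for all }j.\tag{17}$$
Its *multiplier* is
$$M:=\prod_{j=0}^1\Big(1-\frac{\gamma\alpha_j}{1+y_j\delta_1}\Big),\qquad\text{where }\alpha_j:=\frac{y_{j+1}-y_j}{\beta y_{j+1}-y_j}.$$
We call $\delta$ *unstable* if $|M|>1$ for every limit sequence for $\delta$.

**Lemma 6.2** *Suppose that $\delta$ is unstable. If a run of KMY$(\rho,\infty)$ has $\eta^k=y_k\delta\ne0$ and $\xi^k_{I_1}\ne0$ for all $k$, then its iterates do not converge.*

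**Proof:** Suppose that $z^k$ converges. Then so does $\xi^k$. If some block of $\xi^k$ had a nonzero limit, (14) and $1+\eta_i\le n$ would give $\alpha_k\to0$. Theorem 3.1 would then apply to a tail of the run, contradicting Lemma 2.2. Hence $\xi^k\to0$, and so $T\to0$.

If $\alpha_k\le1$, then $y_{k+1}$ lies between $0$ and $y_k$. If $\alpha_k>1$, the two numbers have opposite signs, and (15) gives $\beta y_{k+1}g(y_{k+1})\le\kappa\beta+|T|$. Thus $y_k$ stays in a compact subset of $J$. Since $u_j=(1+\eta_i)(1+\xi_j)$ for $j\in I_i$, the run stays in some $\mathcal W(\theta)$. Therefore $\alpha_k\ge\alpha_\theta$, and the last term of (15) tends to zero.

Because $\xi^k_{I_1}\to0$, there are infinitely many $k$ with $\|\xi_{I_1}^{k+2}\|\le\|\xi^k_{I_1}\|$. Pass to a subsequence of these $k$ along which $y_{k+j}$ has a limit $\hat y_j\in J$ for every $j\in\mathbb Z$. These limits satisfy (17), so none of them is zero.

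We have $\hat y_{j+1}/\hat y_j\le1$, because $(1-\alpha)/\tau<1$. If this ratio were positive, the left side of (17) would be negative. So $(\hat y_j)$ is a limit sequence. By (14), (15) and the choice of $k$, its multiplier satisfies $|M|\le1$. This contradicts the instability of $\delta$. □

**Lemma 6.3** *Let $n\ge64$.*

*(a) If $r=1$ and $n+1\le\rho\le3n/2$, then $(\delta_1,\delta_0)=(1,-h)$ is unstable, where $h:=2/(n-2)$.*

*(b) If $r=2$ and $\rho\ge3n/2$, then every $\delta$ with $\sum_in_i\delta_i=0$ that is close enough to $(\delta_1,\delta_2,\delta_0)=(1,-1,0)$ is unstable.*

**Proof:** By (17) and the alternation of signs, every term of a limit sequence satisfies $yg(y)\le\kappa$ and $|g(y)|\ge\kappa\beta/|J|$. Limit sequences therefore lie in a compact subset of $J\setminus\{0\}$, locally uniformly in $\delta$. By a diagonal argument, the vectors $\delta\neq 0$ that have a limit sequence with $|M|\le1$ form a relatively closed set. So it suffices to treat the two vectors displayed in the lemma.

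For both vectors, as computed below, (17) takes the form
$$y_j=R(y_{j+1}),\qquad R(y)=R_1y-R_2-R_3/y,\qquad R_1,R_3>0.$$
The function $R$ is increasing on each side of zero. Hence $y_j-y_{j+2}$ has the same sign for all $j$, and the even and odd subsequences are monotone. As $j\to\infty$, and also as $j\to-\infty$, they converge to numbers $y',y''$ of opposite signs with $R(y')=y''$ and $R(y'')=y'$. Subtracting and then adding these equations gives
$$y'y''=-\frac{R_3}{1+R_1},\qquad y'+y''=\frac{R_2}{R_1}.\tag{18}$$
The pair is therefore unique. Monotonicity now forces every limit sequence to alternate between $y'$ and $y''$.

(a) Here $g(y)=2(1+h)y/((1+y)(1-hy))$, which gives
$$R_1=\beta/\gamma,\qquad R_3=\beta^2/(\gamma h),\qquad R_2=(1-h)R_3.$$
By (18), the two values are $-\beta$ and $\beta/h$. The steps taken from them are $(1+h)/(h+\beta)$ and $(1+h)/(1+\beta h)$, respectively. Hence
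$$-M=\frac{\gamma}{h+\beta}\Big(1-\frac{\gamma h(1+h)}{(1+\beta h)(h+\beta)}\Big)\ge\frac{(1-\beta)(\beta-h^2)}{(h+\beta)^2}.$$
The hypotheses give $h\le1/31$ and $2h/5\le\beta\le1/3$. The expression $(1-\beta)(\beta-h^2)-(h+\beta)^2$ is concave in $\beta$ and positive at both ends of this interval. So $M<-1$.

(b) Here $g(y)=4y/(1-y^2)$, which gives
$$R_3=\kappa\beta/4,\qquad R_1=\beta+R_3,\qquad R_2=0.$$
The two values are $\pm\bar y$, where $1-\bar y^2=(1+\beta)/(1+\beta+R_3)$. Both steps equal $2/(1+\beta)$. Using $\beta\ge1/3$, we get
$$M=1-\frac{8\gamma\beta(1+\beta+R_3)}{(1+\beta)^3}<1-2n\Big(\frac\beta{1+\beta}\Big)^3\le1-\frac{2n}{64}\le-1.$$
This completes the proof. □

**Theorem 6.1** *Let $n\ge64$.*

*(a) If $n+1\le\rho\le3n/2$, the iterates of KMY$(\rho,\infty)$ on $(P_1)$ fail to converge for almost every $z^0\in\mathcal F^0$.*

*(b) If $\rho\ge3n/2$, there is a nonempty open set $U\subset\mathcal F^0$ such that the iterates of KMY$(\rho,\infty)$ on $(P_2)$ fail to converge for almost every $z^0\in U$. The closure of $U$ contains the central path.*

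**Proof:** For $r=1$, every $\eta$ is a multiple of the vector in Lemma 6.3(a). For $r=2$, let $U$ consist of the points whose $\eta$ is a nonzero multiple of a vector in a small open neighborhood of $(1,-1,0)$. The central path is given by $\eta=0$, $\xi=0$, so it lies in the closure of $U$. Both claims now follow from Lemmas 6.1 to 6.3. □

For $\rho=n+\sqrt n$ and $n\ge64$, Theorems 4.1 and 6.1 show that the bound on the step alone decides the outcome on $(P_1)$. With the bound $\alpha\le1$, the iterates always converge to the analytic center. Without it, they almost never converge.

Two points remain open for $\bar\alpha=1$. We have located the threshold for $(\rho-n)/\sqrt n$ only between $1$ and $C$. We also do not know whether, above this threshold, convergence can fail on a set of starting points of positive measure.
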